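# How long must a cluster prepare to update its MST?

Claude

*Autonomous unpublished manuscript*

## (Initialization versus update rate when the partition is not public)

## Abstract

Consider an $n$-vertex graph spread at random over $k$ machines. If any machine may report a tree edge, a minimum spanning tree (MST) can be built in $\tilde O(n/k^2)$ rounds. Gilbert and Li maintain an MST at a rate of $\Theta(k)$ updates per round, and they ask whether the quadratic speed-up carries over to updates.

We show that a cluster cannot have both speed-ups in the *blind* $k$-machine model, where a machine is not told which machines hold the far endpoints of its edges. For $n^\epsilon\le k\le n^{1/3}$ and batches of at most $n/k$ updates, initializing in $\tilde O(n/k^2)$ rounds limits the rate to $\tilde O(k)$, and a rate of $\tilde\Omega(k^2)$ requires $\tilde\Omega(n/k)$ rounds of initialization. We match both ends of this trade-off in expected amortized time. The lower bound holds for randomized algorithms with unlimited memory and relies on no conjecture. It does not cover the original $k$-machine model, which gives the locations of neighbours for free.

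With one vertex per machine, no blindness assumption is needed. In the standard congested clique, algorithms using polynomially many rounds need $\tilde\Omega(n\sqrt U)$ messages to maintain an MST through $U\le n^2$ deletions, and $\Omega(n^{3/2}/\log n)$ messages to build a breadth-first search tree.

## 1 Introduction

A cluster of $k$ machines has about $k^2$ links, and for a static MST it can use all of them. Pandurangan, Robinson and Scquizzato [13] build the tree in $\tilde O(n/k^2)$ rounds, however dense the graph is, provided that any machine may report a tree edge. Most edges never leave the machines that store them.

For a changing graph, Gilbert and Li [4] initialize in $O(n/k+\log n)$ rounds and then process $k$ updates in $O(1)$ rounds. They show that this rate is nearly optimal when both endpoints must know the status of an edge. They ask whether a relaxed output rule, like that of [13], allows $k^2$ updates instead.

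Up to logarithmic factors and amortization, it does if the cluster prepares for long enough. We assemble known tools into two algorithms. One initializes in $\tilde O(n/k)$ rounds and then handles $\tilde\Omega(k^2)$ updates per round. The other initializes in $\tilde O(n/k^2)$ rounds and handles $\tilde\Omega(k)$ updates per round. A full dynamic counterpart of [13] would have the better bound from each.

Our main result is that no such algorithm exists when machines are not told where their neighbours are stored. We call this the blind model. For $U$ between roughly $n/k$ and $nk$, initializing and processing $U$ deletions, in batches of at most $n/k$, takes
$$\Omega\!\left(\frac{\sqrt{nU}}{k^{3/2}\log n}\right)$$
rounds. Thus an initialization time $T_0$ between roughly $n/k^2$ and $n/k$ allows a rate of only $\tilde O(T_0k^3/n)$. Both algorithms lie on this curve. The bottleneck is finding replacement edges, so relaxing the output rule does not remove it.

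Blindness is a real restriction. Gilbert and Li's description of the model does not mention the locations of neighbours, but the original definition [8, 13] supplies them, and our round bounds do not apply there. A blind machine can still look up any location, at the cost of $O(1)$ messages. The static $\tilde O(n/k^2)$ bound also survives, as Section 5 shows.

The difficulty in the proof is that every edge is known to two machines. Their inputs cannot be varied independently, and a short checksum detects a single changed edge. We reveal the conversations of a small set of machines, and pay for doing so. The edges into that set then act as private random bits for all the other machines. These machines do not know which of their edges lead into the set, and we show that this makes their messages insensitive to most other edges too.

When there is one vertex per machine, the name of a vertex can serve as its address. The same argument then gives message lower bounds in the standard congested clique, for dynamic MST and for static breadth-first search (BFS).

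## 2 Background and Related Work

The $k$-machine model is due to Klauck et al. [8]. Their $\tilde\Omega(n/k)$ bound for spanning trees counts the information that one machine needs in order to produce its output. The dynamic lower bound of [4] inherits that argument, and neither applies to the relaxed output rule. Woodruff and Zhang [18] prove strong bounds when the edges are partitioned, which avoids forced sharing.

Dynamic spanning trees in the MPC model were studied by Italiano et al. [5] and by Nowicki and Onak [11]. Tseng, Dhulipala and Shun [17] give a parallel batch-dynamic algorithm with polylogarithmic amortized work. Meierhans, Probst Gutenberg and Yeh [10] achieve polylogarithmic worst-case time sequentially. Simulating these last two data structures requires moving the initial graph into them, so they do not contradict our bound.

In the KT1 model, each vertex is a processor that knows the names of its neighbours. King, Kutten and Thorup [7] build an MST there with $\tilde O(n)$ messages, and repair it with $\tilde O(n)$ messages per deletion. Superlinear lower bounds in KT1 often restrict algorithms to comparing names, as in [12]. Robinson [15] proves an unrestricted bound for spanners, by measuring what nodes must learn about their own output. Dufoulon, Magniez and Pandurangan [3] prove a BFS bound in a quantum routing model by hiding a matching behind port numbers. We know of no published superlinear bound for BFS trees against unrestricted KT1 algorithms.

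Our argument is a nonlinear analogue of a familiar fact: a codeword of a low-rate product code is determined by a few of its columns. Its use of the chain rule is in the spirit of correlation rounding [14].

## 3 Models and Problems

### Blind $k$-Machine Model

**Graph distribution:** The graph is simple, with vertex set $\{1,\dots,n\}$, and $2\le k\le n$. Each vertex has a *home*, chosen independently and uniformly among the machines. A machine is given its vertices and their incident edges, including weights and the names of both endpoints. It is not given the homes of other vertices. Weights are distinct $O(\log n)$-bit integers whose low-order bits name the endpoints.

**Communication:** In each synchronous round, each machine may send one *word* of $O(\log n)$ bits to each other machine.

**Local resources:** Memory and computation are unlimited, and the machines share public coins. The notation $\tilde O$ hides polylogarithmic factors and additive terms.

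### Dynamic MST

The machines receive an initial graph, followed by batches of insertions and deletions. Each update is told to the homes of its endpoints. The whole input is fixed independently of the partition and the coins.

After initialization and after each batch, every edge of the minimum spanning forest must be reported by one or two machines, and no other edge may be reported. The algorithm chooses the reporting machines, so they may be one endpoint, both endpoints, or a proxy. We use the same output rule for BFS trees. For lower bounds, we require the entire run to be correct with probability $2/3$.

An algorithm has **initialization time** $T_0$ and **rate** $\rho$ at batch size $b$ if, for every $B$, initialization together with $B$ batches of at most $b$ updates takes at most $T_0+Bb/\rho$ rounds. This definition allows amortization.

## 4 Preliminaries

### Routing and Simulation

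If every machine sends and receives at most $y$ words, they can be routed, or sorted, in $\tilde O(1+y/k)$ rounds [9]. A total of $y$ independent broadcasts or minimum computations takes $O(1+y/k)$ rounds [4].

A parallel algorithm with work $w$ and span $d$ can be simulated in $\tilde O(d+w/k^2)$ rounds with high probability (compare [2]). Each machine simulates $k$ processors, and memory cells are hashed to machines. At each step, we sort the $k^2$ memory requests to merge duplicates and then route them. This uses no knowledge of homes.

We use two published results.

**Theorem 4.1 ([17]).** *Against an oblivious adversary, the minimum spanning forest of an initially empty graph can be maintained under a batch of $b$ insertions or deletions with $O(b\log^6n)$ expected amortized work and, with high probability, $O(\log^4n)$ span.*

An edge is *$F$-light* if the forest $F$ has no path of lighter edges between its endpoints.

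**Lemma 4.2 ([6]).** *Sample the edges of a graph independently with probability $p$, and let $F$ be the minimum spanning forest of the sample. The expected number of $F$-light edges in the graph is at most $n/p$.*

### Information

Entropy $\mathsf H$, mutual information $\mathsf I$ and divergence $\mathrm{KL}$ use natural logarithms. Besides the chain rule, we use three standard facts.

1. A bit with probabilities $(1\pm\delta)/2$ has divergence at least $\delta^2/2$ from a uniform bit.
2. The divergence between Bernoulli distributions with means $p$ and $p'$ is at least $(\sqrt p-\sqrt{p'})^2$.
3. For every function $g$, we have $\mathbb E_Pg\le \mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^g$.

## 5 Dynamic MST: Two Algorithms

We first establish the two ends of the trade-off.

**Theorem 5.1.** *In the blind model, there are algorithms that initialize and process $U\le n^{O(1)}$ updates in $B$ batches, correctly with high probability, in an expected total of*

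*(a) $\tilde O(B+n/k^2+U/k)$ rounds;*

*(b) $\tilde O(B+n/k+U/k^2)$ rounds.*

Batches of size $k$ in (a) give rate $\tilde\Omega(k)$. Batches of size $k^2$ in (b) give rate $\tilde\Omega(k^2)$.

Let $G'$ consist of the initial edges that have never been deleted. Both algorithms maintain a subgraph $K\subseteq G'$ that contains the minimum spanning forest of $G'$. They simulate Theorem 4.1 on $K$ together with the inserted edges that are still present. By the cycle property, this gives the correct forest. Each forest edge is reported by the machine holding its record.

The following lemma moves edges into the simulated memory.

**Lemma 5.2.** *A set of $y$ edges, independent of the partition and known to the homes of their endpoints, can be spread evenly over the machines in $\tilde O(1+y/k^2)$ rounds with high probability.*

*Proof.* The machines compute $y$ by summing degrees. Call a vertex heavy if it touches more than $y/k$ of these edges. There are at most $2k$ heavy vertices, and we broadcast their names.

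A heavy vertex is responsible for its edges to heavy vertices. Every other vertex is responsible for all of its edges. Each vertex is thus responsible for at most $\max\{y/k,2k\}$ edges, and the total is at most $2y$. By a Chernoff bound, each machine is responsible for $O((y/k+k)\log n)$ edges. Sorting removes duplicates and balances the load. ∎

### 5.1 Fast Initialization

Here $K$ is the minimum spanning forest of $G'$. We use the cancellation technique of [1, 7].

**Lemma 5.3.** *Suppose we have disjoint vertex sets, called fragments. Each machine knows the fragments of its own vertices and meets at most $y$ fragments. Then the lightest edge of $G'$ leaving each fragment can be found in $\tilde O(1+y/k)$ rounds with high probability.*

*Proof.* Give each pair of vertices a public random string of $\Theta(\log n)$ bits. Fix a fragment and a threshold. Take the XOR, over the vertices of the fragment, of the strings of their incident edges below the threshold. Internal edges cancel, so with high probability the result is nonzero exactly when such an edge leaves the fragment.

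Each machine contributes one word per fragment that it meets. The simulation adds these words and returns the next thresholds. A binary search finds the lightest outgoing weight, which names the edge. ∎

*Proof of Theorem 5.1(a).* To initialize, run Borůvka's algorithm with Lemma 5.3. Fragment names are kept and merged in the simulated memory, and each machine reads the names for its $\tilde O(n/k)$ vertices. This builds the initial forest $F_0$ in $\tilde O(n/k^2)$ rounds.

Within the same bound, the Euler tour technique [16] gives each vertex a *label*: its root, its parent, and its preorder interval in $F_0$. Each machine reads the labels of its own vertices.

From then on, we broadcast every deleted edge and every edge that joins $K$. The homes of its endpoints broadcast their labels. The deletions cut $F_0$ into pieces. The piece of a vertex is determined by the lowest deleted tree edge above it, or by its root if there is none, and this can be read from the labels. The broadcasts also show how the added edges join the pieces. Hence every machine knows which tree of $K$ contains each of its vertices.

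After $b$ deletions, at most $2b$ trees of $K$ have outgoing edges in $G'$. Borůvka's algorithm reconnects them in $\tilde O(1+b/k)$ rounds, by Lemma 5.3. Each deletion adds at most one edge to $K$, so Theorem 4.1 receives $O(n+U)$ updates in all. Simulating them takes $\tilde O(B+(n+U)/k^2)$ expected rounds. ∎

### 5.2 Fast Updates

*Proof of Theorem 5.1(b).* Use public coins to sample each initial edge with probability $1/k$. Every machine stores the whole minimum spanning forest $F$ of the sampled part of $G'$. Let $K$ be the set of $F$-light edges of $G'$. It contains the minimum spanning forest of $G'$, and each machine can tell which of its edges belong to it.

Borůvka's algorithm builds $F$ with broadcasts and minimum computations in $\tilde O(n/k)$ rounds. If a batch deletes $y$ sampled edges, we broadcast them and reconnect at most $2y$ fragments in $\tilde O(1+y/k)$ rounds. The expected sum of these values of $y$ is at most $U/k$.

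An edge that is light stays light until it is deleted. So the number of edges that ever enter $K$ is at most $U$ plus the final size of $K$. By Lemma 4.2, this is at most $U+nk$ in expectation. The changes to $K$ are independent of the partition, so Lemma 5.2 applies to them. Collecting and processing these changes and the inserted edges takes $\tilde O(B+(nk+U)/k^2)$ expected rounds. ∎

## 6 Finding Planted Edges

This section contains the main argument. We work with **referee protocols**, in which the $k$ blind machines talk only to a referee who has no input. In each step, a machine may send one word to the referee and receive one word. Silence is free, and there are $n^{O(1)}$ steps.

Let $k$ be sufficiently large, and put $s=\lfloor k/100\rfloor-2$ and $M=\lfloor (n-3)/(s+2)\rfloor$. Then $50n/k\le M\le 200n/k$. The random graph $G_q$ is built as follows.

1. There are $M$ *blocks*. Each has $s$ *ordinary* vertices, a 0-root and a 1-root.
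2. Each ordinary vertex gets an independent uniform colour in $\{0,1\}$ and is joined to the root of that colour in its block.
3. A *cell* is a pair of ordinary vertices in one block. A monochromatic cell is an edge with probability $1/2$. A bichromatic cell is an edge with probability $q$, and is then called *planted*. These choices are independent.
4. There is a path $z_0z_1z_2$ on three further vertices. All 0-roots and all leftover vertices are joined to $z_0$. All 1-roots are joined to $z_2$.

The weight of each possible edge is fixed in advance. Edges from $z_2$ to the 1-roots are the heaviest, cells come next, and all other edges are the lightest.

There are $m=M\binom s2=\Theta(nk)$ cells, and the expected number of planted edges is $qm/2$.

**Theorem 6.1.** *There is a constant $q_0>0$ with the following property. Let $\max\{1/k^2,1/m\}\le q\le q_0$. For each possible graph $G$, let $D(G)$ be a set of its planted edges, with $\mathbb E|D(G_q)|\ge qm/4$. Suppose that for every such $G$, with probability at least $2/3$ over the partition and coins, a protocol uses at most $N$ words and its referee outputs a list of edges of $G$ that contains $D(G)$. Then*
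$$N+k=\Omega\!\left(m\sqrt q/\log n\right).$$

We first prove a lemma about one machine, and then combine the machines.

### 6.1 One Machine at a Time

Let $x\in R\subseteq\{0,1\}^d$ and $T\subseteq\{1,\dots,d\}$. Write $\Phi(T)$ for the probability that $x$ remains in $R$ when its coordinates in $T$ are replaced by uniform bits. For $i\notin T$, let $\Phi^i(T)$ be the same probability with $x_i$ flipped. Define the *sensitivity*
$$\sigma_i(T)=\max\{0,\,1-\Phi^i(T)/\Phi(T)\}.$$
Resampling may leave a coordinate unchanged, and $\Phi(T\cup\{i\})=(\Phi(T)+\Phi^i(T))/2$. These two observations give
$$\Phi(T\cup T')\ge 2^{-|T'|}\Phi(T),\qquad \ln\frac{\Phi(T)}{\Phi(T\cup\{i\})}\le\sigma_i(T).\tag{1}$$

The next lemma says that if $R$ has little entropy, then averaging over a random set of coordinates makes most of the other coordinates insensitive.

**Lemma 6.2.** *Let $R,x,T$ be jointly distributed, with $x\in R$. Suppose that the pairs $(x_i,\mathbf 1_{i\in T})$ are independent across $i$, and that $\Pr[i\in T]\ge\eta$ for every $i$. If $\mathsf H(R)\le r$ and $\mathbb E\ln(1/\Phi(T))\le f$, then*
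$$\mathbb E\sum_{i\notin T}\sigma_i(T)\le 7\sqrt{d(r+f)/\eta}.$$

*Proof.* Let $y$ consist of $T$ and the coordinates of $x$ outside $T$. Both $\Phi(T)$ and the sensitivities are functions of $(R,y)$. We may therefore redraw $x_T$ uniformly among the completions of $y$ that lie in $R$. Let $\mu$ be the resulting law of $(R,x,T)$. All expectations below are under $\mu$.

Let $\mu_0$ be the law in which $R$ and $y$ are independent, each with its true marginal, and $x_T$ is uniform. Then
$$\mathrm{KL}(\mu\|\mu_0)=\mathsf I(R;y)+\mathbb E\ln(1/\Phi(T))\le r+f.\tag{2}$$

Put $T_{<i}=T\cap\{1,\dots,i-1\}$. For a bit $w$, let $g_i(w)$ be the probability of lying in $R$ after setting $x_i=w$ and resampling the coordinates in $T_{<i}$. Define
$$\delta_i=\frac{|g_i(0)-g_i(1)|}{g_i(0)+g_i(1)}\in[0,1].$$
This is a function of $(R,x,T_{<i})$. We bound it first for $i\in T$, then for all $i$, and finally compare it with $\sigma_i$.

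*Step 1.* Given $(R,y)$, reveal $x_T$ in decreasing order of index. When $x_i$ is revealed, its two values have probabilities $(1\pm\delta_i)/2$. The total divergence of $x_T$ from uniform is $\ln(1/\Phi(T))$. The chain rule and Fact 1 give
$$\mathbb E\sum_{i\in T}\delta_i^2\le 2f.\tag{3}$$

*Step 2.* Let $p_i$ and $p_i'$ be the probabilities of $i\in T$ given $(R,x,T_{<i})$, under $\mu$ and $\mu_0$ respectively. Under $\mu_0$ the coordinates are independent, so $p_i'=\mu_0(i\in T\mid x_i)\ge\eta/2$.

Apply the chain rule to (2), revealing $R$, then $x$, then the indicators of $T$ in increasing order. By Fact 2,
$$\mathbb E\sum_i\big(\sqrt{p_i}-\sqrt{p_i'}\big)^2\le r+f.$$
Also $p_i'\le 2p_i+2(\sqrt{p_i}-\sqrt{p_i'})^2$. Multiply this by $\delta_i^2\le1$ and sum over $i$. Since $\mathbb E[p_i\delta_i^2]=\mathbb E[\mathbf 1_{i\in T}\delta_i^2]$, inequality (3) gives
$$\frac\eta2\,\mathbb E\sum_i\delta_i^2\le 4f+2(r+f)\le 6(r+f).\tag{4}$$

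*Step 3.* Fix $(R,y)$ and $i\notin T$. The numbers $\Phi(T)$ and $\Phi^i(T)$ are the averages of $g_i(x_i)$ and $g_i(1-x_i)$ over uniform assignments to $T\setminus T_{<i}$. For each assignment,
$$g_i(x_i)-g_i(1-x_i)\le 2\delta_i\,g_i(x_i),$$
where the right side is read as zero if $g_i(x_i)=0$. Under $\mu$, the probability of an assignment is proportional to $g_i(x_i)$. Hence $\sigma_i(T)\le2\,\mathbb E[\delta_i\mid R,y]$.

By Cauchy–Schwarz and (4), the expected sum of the sensitivities is at most $2\sqrt{12d(r+f)/\eta}$. ∎

### 6.2 Combining the Machines

Set
$$\lambda=e^{30},\qquad \gamma=(58\lambda)^{-2},\qquad q_0=\gamma^2/\lambda,\qquad \beta=\lambda q.$$
Then $1/k\le\sqrt\beta\le\gamma$.

For the analysis, we generate the planted edges in two stages. First *mark* every cell, of either kind, independently with probability $\beta$. Then plant each marked bichromatic cell with probability $1/\lambda$. Marks have no effect on monochromatic cells, and the machines do not see the marks.

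Fix a deterministic protocol, and run it on $G_q$ with a random partition. Let $\Pi_a$ be the conversation of machine $a$, including the times of its messages. Put $\Pi=(\Pi_1,\dots,\Pi_k)$ and $C=\sum_a\mathsf H(\Pi_a)$.

Let $J$ consist of the $t=\lceil k\sqrt\beta\rceil$ machines with the smallest values of $\mathsf H(\Pi_a)$. This is a fixed set, and
$$\sqrt\beta\le t/k\le2\sqrt\beta,\qquad \mathsf H(\Pi_J)\le 2\sqrt\beta\,C.\tag{5}$$

An ordinary vertex is *active* if its home is outside $J$ and holds no other vertex of its block, roots included. We single out two kinds of cell.

- A cell is *secret* if it is marked and bichromatic, and both endpoints are active.
- A cell is *free* if it is monochromatic, one endpoint is active, and the other has its home in $J$.

The *value* of a cell is the bit saying whether it is an edge. Let $Z$ be the values of the secret cells. Let $W$ consist of all homes, colours and marks, together with the values of all cells that are neither secret nor free. Given $W$, the secret cells have mean $1/\lambda$, the free cells are uniform, and all of these bits are independent.

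**Lemma 6.3.** *If $C\le\gamma m\sqrt\beta$, then $\mathsf I(Z;\Pi\mid W)\le 2qm$.*

*Proof.* Fix a machine $a\notin J$. Its *coordinates* are the $d_a$ cells that contain one of its active vertices. Split its input into the values $x$ of these cells and the remainder $\xi_a$. Let $A_a$ and $S_a$ be its free and its marked coordinates.

Let $R$ be the set of strings $x'$ such that machine $a$, given input $(\xi_a,x')$ and the incoming messages of $\Pi_a$, sends exactly the outgoing messages of $\Pi_a$. Then $x\in R$. Write $\Phi_a$ for the function $\Phi$ of this machine. We use the same notation when a possible transcript $\pi$ replaces $\Pi$.

*Step 1: separating the machines.* Every free cell is seen by exactly one machine outside $J$. Dropping the constraints imposed by the machines in $J$ gives
$$\Pr[\Pi=\pi\mid W,Z]\le\prod_{a\notin J}\Phi_a(A_a).$$
We compare this with
$$Q(\pi\mid W)=\Pr[\Pi_J=\pi_J]\prod_{a\notin J}\Phi_a(A_a\cup S_a).$$
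Every secret or free cell seen by $a$ lies in $A_a\cup S_a$, so $Q$ depends only on $\pi$ and $W$.

We claim that $\sum_\pi Q(\pi\mid W)\le1$. Draw $\pi_J$ from its marginal. Let each machine $a\notin J$ independently resample its own copy of the cells in $A_a\cup S_a$. Two machines may now disagree about an edge, but each still has a well-defined behaviour. By induction on the steps, at most one transcript extends $\pi_J$ and agrees with the referee and with all these machines. For a possible transcript $\pi$, the probability that $\pi$ does so is $Q(\pi\mid W)$. This proves the claim.

Since divergence is nonnegative,
$$\mathsf I(Z;\Pi\mid W)\le\mathbb E\ln\frac{\Pr[\Pi\mid W,Z]}{Q(\Pi\mid W)}\le \mathsf H(\Pi_J)+\sum_{a\notin J}\mathbb E\ln\frac{\Phi_a(A_a)}{\Phi_a(A_a\cup S_a)}.\tag{6}$$

Let $S_a'$ be $S_a$ without its planted cells. By (1), replacing every $S_a$ by $S'_a$ lowers the sum in (6) by at most $2\ln2$ per planted edge. In expectation this is at most $qm$.

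*Step 2: bounding one term.* Fix $a\notin J$ and condition on $\xi_a$. This fixes $d_a$. Let $r_a$ be the entropy of $\Pi_a$ under this conditioning, so that $\mathsf H(R)\le r_a$.

Consider a block in which $a$ has an active vertex. The other ordinary vertices of that block have independent uniform colours. Their homes are independent and uniform among the other $k-1$ machines. **This is where blindness is used.** It follows that the triples (value, free or not, marked or not) are independent across the coordinates of $a$, and remain so if we also record whether each cell is planted. Each coordinate is free with probability $t/(2(k-1))\ge\eta$, where $\eta=\sqrt\beta/2$.

Given $A_a$ and the values outside it, $x_{A_a}$ is uniform. Given $\Pi_a$ as well, it lies in a set of density $\Phi_a(A_a)$. Conditioning on $\Pi_a$ lowers entropy by at most $r_a$, so
$$\mathbb E\ln(1/\Phi_a(A_a))\le r_a.$$

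For $\theta\in[0,1]$, let $T^\theta$ contain $A_a$ and, independently with probability $\theta$, each member of $S_a'$. By (1), $\mathbb E\ln(1/\Phi_a(T^\theta))\le r_a+\beta d_a$. Lemma 6.2 gives
$$\mathbb E\sum_{i\notin T^\theta}\sigma_i(T^\theta)\le7\sqrt{d_a(2r_a+\beta d_a)/\eta}.\tag{7}$$

Now condition further on the whole graph and partition. This fixes $x$, $R$ and $A_a$. Each coordinate $i$ then lies in $S'_a$ independently, with some probability $\beta_i\le\beta$. Indeed, $\beta_i$ is $\beta$ for a monochromatic cell, $0$ for a planted cell, and $(\beta-q)/(1-q)$ otherwise. Differentiating the product measure (the Margulis–Russo formula) gives
$$\frac{d}{d\theta}\,\mathbb E\ln\frac1{\Phi_a(T^\theta)}=\sum_{i\notin A_a}\frac{\beta_i}{1-\theta\beta_i}\,\mathbb E\left[\mathbf 1_{i\notin T^\theta}\ln\frac{\Phi_a(T^\theta)}{\Phi_a(T^\theta\cup\{i\})}\right].$$
By (1), the right side is at most $2\beta\,\mathbb E\sum_{i\notin T^\theta}\sigma_i(T^\theta)$. Average out the extra conditioning, apply (7), and integrate over $\theta$. We obtain
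$$\mathbb E\left[\ln\frac{\Phi_a(A_a)}{\Phi_a(A_a\cup S'_a)}\,\middle|\,\xi_a\right]\le14\beta\sqrt{d_a(2r_a+\beta d_a)/\eta}.\tag{8}$$

*Step 3: summing.* We have $\sum_a d_a\le2m$ and $\sum_a\mathbb E r_a\le C$. By Cauchy–Schwarz, the expected sum of the bounds (8) is at most
$$28\beta\sqrt{m(C+\beta m)/\eta}\le56\sqrt\gamma\,\beta m.$$
Here we used $C+\beta m\le2\gamma m\sqrt\beta$. By (5), $\mathsf H(\Pi_J)\le2\gamma\beta m$. Substituting in (6),
$$\mathsf I(Z;\Pi\mid W)\le qm+58\sqrt\gamma\,\beta m=2qm.\qquad∎$$

### 6.3 From Information to Edges

*Proof of Theorem 6.1.* Let the referee stop all machines once more than $N$ words have been used. Successful runs are unaffected, and every run now uses $O(N+k)$ words. A word, together with its time and direction, is described by $O(\log n)$ bits. Hence $C=O((N+k)\log n)$ for every fixing of the coins.

It suffices to show that some fixing has $C>\gamma m\sqrt\beta$. Suppose that none does.

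Fix the coins, and let $Y$ be the set of secret cells in the referee's list. It is a function of $(\Pi,W)$. Put $g=|Y|\ln\lambda$ if every cell of $Y$ is planted, and $g=0$ otherwise.

If $Z$ were redrawn independently of $\Pi$ given $W$, every cell of $Y$ would be planted with probability $\lambda^{-|Y|}$. The expectation of $e^g$ would then be at most $2$. Fact 3 and Lemma 6.3 give
$$\mathbb Eg\le2qm+\ln2\le3qm.$$
This bound still holds after averaging over the coins.

On the other hand, fix $G$ and an edge $e\in D(G)$. The set $J$ depends only on the coins, so it is independent of the partition. Each endpoint of $e$ is therefore inactive with probability at most $1/100+2\gamma$. With probability at least $0.6$, the protocol succeeds and both endpoints are active. In that event $e\in Y$, and every cell of $Y$ is planted. Thus
$$\mathbb Eg\ge0.6\cdot\frac{qm}4\cdot\ln\lambda=4.5\,qm,$$
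a contradiction. ∎

## 7 Lower Bounds

An MST contains at most one planted edge from each block. By deleting that edge repeatedly, we force a dynamic algorithm to list the others.

**Theorem 7.1.** *There is a constant $\kappa$ such that the following holds in the blind model. Let $1\le b\le n/k$ and*
$$\frac{\kappa n\log^2n}{k}\le U\le\frac{nk}{\kappa\log^2n}.$$
*Every dynamic MST algorithm needs $\Omega\big(\sqrt{nU}/(k^{3/2}\log n)\big)$ rounds, in the worst case, to initialize and process $\lceil U/b\rceil$ batches of at most $b$ deletions.*

*Proof.* We may assume that the algorithm uses at most $n^2$ rounds. We show that it must send $\Omega(\sqrt{nkU}/\log n)$ words. The theorem follows, since a round carries at most $k^2$ words.

Put $\ell=\lfloor U/M\rfloor$ and $q=\ell/(2s(s-1))$. For large $\kappa$, the range of $U$ ensures that $k$ is large, that $\ell\ge1$, and that $q$ meets the conditions of Theorem 6.1. Moreover $qm=\ell M/4$, so $m\sqrt q=\Theta(\sqrt{nkU})$.

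*The updates.* Start from $G_q$ and visit the blocks cyclically, $\ell$ times each. At each visit, delete the lightest remaining planted edge of the block, if there is one. Group every $b$ consecutive visits into a batch. This sequence depends only on the graph. Let $D(G)$ be the set of edges it deletes.

Let $X$ be the number of planted edges in one block, so that $\mathbb EX=\ell/8$. Given the colours, $X$ is binomial with mean at most $\ell/4$. Since $\max\{0,X-\ell\}\le X(X-1)/\ell$,
$$\mathbb E\min\{X,\ell\}\ge\frac\ell8-\frac{(\ell/4)^2}{\ell}=\frac{\ell}{16}.$$
Hence $\mathbb E|D(G_q)|\ge\ell M/16=qm/4$.

*The protocol.* The machines first send their vertex names to the referee, using $n$ words. They then simulate the algorithm, with the referee relaying its messages. Each batch gets a fixed window of polynomially many steps.

Within a block, each colour class is connected by its light root edges. The MST therefore contains exactly one cell of the block if a planted edge remains, namely the lightest planted edge. Otherwise it contains no cell of the block.

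Before each batch, the machines send the referee the cells they report in the blocks about to be visited. These blocks are distinct because $b\le M$. The referee adds the cells to its list and tells the homes of their endpoints to delete them.

Whenever the algorithm is correct on the sequence above, the referee generates exactly that sequence and lists $D(G)$. If the algorithm sends at most $N$ words, such a run uses $O(N+n+U)$ words. Theorem 6.1 gives
$$N+n+U=\Omega(\sqrt{nkU}/\log n).$$
In the stated range, $n+U\le2\sqrt{nkU}/(\sqrt\kappa\log n)$. For large $\kappa$, the bound on $N$ follows. ∎

**Corollary 7.2.** *There is a constant $c>0$ such that the following holds in the blind model. If an algorithm has initialization time $T_0$ and rate $\rho$ at a batch size $b\le n/k$, and $n/k^2\le T_0\le cn/(k\log^2n)$, then*
$$\rho=O\!\left(T_0k^3\log^2n/n\right).$$

*Proof.* Take $U=\lceil AT_0^2k^3\log^2n/n\rceil$, where the constant $A\ge\kappa$ is large enough that the bound of Theorem 7.1 is at least $2T_0$. For small $c$, this $U$ lies in the range of that theorem. The algorithm uses at most $T_0+2U/\rho$ rounds, so $\rho\le2U/T_0$. ∎

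By Markov's inequality, both statements extend to the expected running time of algorithms that are correct with high probability. For $n^\epsilon\le k\le n^{1/3}$, the batch sizes $k$ and $k^2$ are both allowed. Up to logarithmic factors, the rate in Theorem 5.1(a) is then optimal for its initialization time, and the initialization time in Theorem 5.1(b) is optimal for its rate.

## 8 BFS Trees and the Congested Clique

A BFS tree must contain many planted edges at once, so it is already hard to build in the static setting.

**Theorem 8.1.** *In the blind model with $k\ge\kappa\log^2n$, for a sufficiently large constant $\kappa$, building a BFS tree from a given source takes $\Omega(n/(k^{3/2}\log n))$ rounds.*

*Proof.* Take $q=1/s$, ignore the weights, and use $z_0$ as the source. Ordinary vertices of colour 0 are at distance 2. The 1-roots are at distance 3, and ordinary vertices of colour 1 are at distance at least 3. So if a vertex of colour 1 has a planted edge, its parent edge must be planted.

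Let $D(G)$ be the set of planted edges that are the only planted edge at their endpoint of colour 1. Every BFS tree contains $D(G)$. A planted edge belongs to $D(G)$ with probability at least $1-sq/2=1/2$, so $\mathbb E|D(G_q)|\ge qm/4$.

As before, we may assume polynomially many rounds. Simulate the algorithm and send the reported tree to the referee. If the algorithm sends $N$ words, Theorem 6.1 gives $N+n=\Omega(n\sqrt k/\log n)$. The term $n$ is absorbed for large $\kappa$. Dividing by $k^2$ completes the proof. ∎

We now turn to the standard **congested clique**. There are $n$ nodes, node $v$ knows the edges at vertex $v$, and any node may send a word to any other. Every node knows where every vertex is stored. Algorithms for KT1 CONGEST are a special case.

**Theorem 8.2.** *Fix a polynomial bound on the number of rounds. There is a constant $\kappa$ such that randomized congested clique algorithms obeying this bound need*

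*(a) $\Omega(n\sqrt U/\log n)$ messages to initialize an MST and maintain it through $U$ single deletions, for $\kappa\log^2n\le U\le n^2/(\kappa\log^2n)$;*

*(b) $\Omega(n^{3/2}/\log n)$ messages to build a BFS tree.*

*Proof.* Take $k=n$ blind machines. Each tells the referee which vertices it holds, and then simulates the corresponding nodes. A message for node $v$ goes to the referee, who forwards it to the home of $v$. An algorithm with $N$ messages thus becomes a referee protocol with $O(N+n)$ words and polynomially many steps. The proofs of Theorems 7.1 and 8.1 bound the number of words in such a protocol. Apply them with $k=n$ and, for (a), with $b=1$. ∎

Some bound on the rounds is necessary. With exponentially many rounds, silence can encode the whole graph using $\tilde O(n)$ messages [15].

## 9 Conclusion

In a blind cluster, building an MST costs $\tilde O(n)$ words, but maintaining it through $U\le nk$ deletions costs $\tilde\Omega(\sqrt{nkU})$ words once $U$ exceeds roughly $n/k$. For the batch sizes we consider, the quadratic speed-up is available for initialization or for updates, and no algorithm has it for both.

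Two questions remain. First, our bounds meet only at the ends of the trade-off. For $U=n$ and suitable batches, the total time lies between $\tilde\Omega(n/k^{3/2})$ and $\tilde O(n/k)$.

Second, we do not know whether there is a trade-off when the homes of neighbours are given. Our instances become easy in that model. Two machines can list their common edges in the same order and write down the colours of their own endpoints. The two strings differ exactly at the planted edges, which an exchange of error-correcting syndromes reveals. Extending this idea to arbitrary weighted graphs would give both speed-ups in the original $k$-machine model.
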